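\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hq}{\widehat q}

\title{Below Factor Three:\\ A Complete Taxonomy of Evaluation Exponents\\ for Integral Probability Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

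\begin{document}
\maketitle

\begin{abstract}
An evaluation algorithm receives two generative models and samples from the ground truth, and must select the closer model up to a factor $c$ and an additive error $\eps$. For a bounded integral probability metric (IPM), the best factor attainable from finitely many samples is known to be either $1$ or $3$. This dichotomy treats all estimable IPMs alike, however many samples they require.

We show that the constant $3$ is the endpoint of a curve that governs all bounded IPMs. Let $\kappa(b)$ be the norm of the reflection $f\mapsto f-2\E f$ on $L^b$, which increases from $\kappa(2)=1$ to $\kappa(\infty)=3$. If the fat-shattering dimension of the test class has growth exponent $b>2$, then for every $c<\kappa(b)$ the sample complexity has exponent exactly $b$ in $1/\eps$. This threshold is sharp. Apart from monotonicity in $c$ and the exponent $2$ at $c=3$, it is the only constraint on how the exponent can depend on $c$. In particular, every bounded IPM is either estimable from polynomially many samples or admits no factor below $3$ with polynomially many samples. We also find the exact transition points for $\ell_r$ distances and first-order Sobolev IPMs.
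\end{abstract}

\section{Introduction}
A basic use of held-out data is to decide which of two generative models lies closer to the ground truth $q^\star$. Closeness is often measured by an IPM, the largest discrepancy between two distributions over a class $\cF$ of tests. \citet{amms} call such a metric \emph{$c$-weakly evaluable} if finitely many samples suffice to select a model whose distance to $q^\star$ is at most $c$ times that of the other model, plus $\eps$.

Their main theorem is a dichotomy for binary tests. When the VC dimension is finite, the IPM can be estimated and $c=1$ is attainable. Otherwise the optimal factor is $3$. \citet{ammsw} extended this to all bounded tests, where the first case is characterized by finite fat-shattering dimension at every scale.

Finiteness alone is a weak guarantee. The Wasserstein distance on $[0,1]^D$ is estimable, but the empirical distribution needs about $\eps^{-D}$ samples to reach accuracy $\eps$. Other estimable IPMs are arbitrarily slow \citep[Theorem 3.6]{amms}. Meanwhile, factor $3$ always costs only $O(\eps^{-2})$ samples. We therefore ask:

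\begin{center}
\textbf{How large must the approximation factor be before evaluation becomes cheaper?}
\end{center}

We answer this question at the level of the exponent of $1/\eps$. The answer involves a constant from the geometry of $L^b$ spaces, even when the tests have no apparent relation to those spaces.

\paragraph{Our Contributions}
Table~\ref{tab:summary} lists the results.

\begin{table}[t]
\centering
\caption{The cost of evaluation with factor $c$ and additive error $\eps$}
\label{tab:summary}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{5.4cm}|p{10cm}|}
\hline
\textbf{Metric} & \textbf{Sample Complexity}\\
\hline
IPM with fat-shattering exponent $2<b<\infty$
& Exponent exactly $b$ for every $c<\kappa(b)$;\newline
any non-increasing continuation to exponent $2$ at $c=3$ can occur (Theorem~\ref{thm:main})\\
\hline
IPM with superpolynomial fat-shattering dimension
& Not polynomial for any $c<3$; infinite for small $\eps$ if the dimension is infinite at some scale (Corollary~\ref{cor:dichotomy})\\
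\hline
$\ell_r$ distance, $1<r<2$, $s=\frac{r}{r-1}$
& $\widetilde\Theta(\eps^{-s})$ for $c<\kappa(s)$; $\Theta(\eps^{-2})$ for $c\ge\kappa(s)$ (Theorem~\ref{thm:examples})\\
\hline
$W^{1,s}$ Sobolev IPM on $[0,1]^D$, $3\le D<s\le\infty$
& $\widetilde\Theta(\eps^{-D})$ for $c<\kappa(s)$; $\Theta(\eps^{-2})$ for $c\ge\kappa(s)$ (Theorem~\ref{thm:examples})\\
\hline
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{A Barrier at Every Growth Rate.} For every bounded class with fat-shattering exponent $b$, no factor below $\kappa(b)$ improves the exponent of the sample complexity. For example, an IPM with $b=4$ is as hard to evaluate with factor $1.55$ as with factor $1$, in the sense of exponents.
\item \textbf{A Complete Taxonomy.} We determine exactly which functions of $c$ occur as the sample-complexity exponent of a bounded IPM.
\item \textbf{A Stronger Dichotomy.} The alternative between factors $1$ and $3$ also holds when the sample size is required to be polynomial. The same argument recovers both earlier dichotomies.
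\item \textbf{Exact Thresholds.} For $\ell_r$ distances and Sobolev IPMs, the sample complexity drops to the parametric rate at a single value of $c$, which we identify.
\end{itemize}

\subsection{Related Work}
\paragraph{Evaluability and Hypothesis Selection}
Factor $3$ in total variation goes back to \citet{yatracos}; see also \citet{dl}. \citet{bkm} proved it optimal. The closest results to ours are the dichotomies of \citet[Theorem 3.2]{amms} and \citet[Theorem 3]{ammsw}, whose lower bounds require infinite dimension at a fixed scale. The latter paper asks, in terms of the domain size, how the sample complexity changes as $c$ moves from $3$ to $1$. We study that trade-off in terms of the accuracy, for an arbitrary fixed class. Our parametric upper bounds use the test that best separates the two candidates. This is a classical device, used for $L^p$ and related losses by \citet{baraud}.

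\paragraph{Estimating Distances}
\citet{liang} and \citet{nwr} show that estimating certain smoothness-based IPMs and Wasserstein distances is nearly as hard as estimating the distribution. \citet{kania} study tolerant testing, which interpolates between testing and distance estimation. These works treat specific metrics. We use the method of moment matching, as in \citet{lns}, but must apply it to an arbitrary test class while preserving a prescribed ratio of two distances.

\paragraph{Geometry of Banach Spaces}
The theorems of \citet{krivine} and \citet{mp} find almost isometric copies of $\ell_r^n$ in a Banach space from the growth of its random sums. They motivate our lower bound, although we do not invoke them. We need a quantitative substitute, and obtain it by adapting the tensor-power argument of \citet{an}. The norms of the operators $I-t\E$ on $L^p$ have been studied in operator theory; see \citet{ss}.

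\section{Problem Setup}\label{sec:setup}
A model is a probability distribution on a measurable space $\cX$. A \emph{test class} $\cF$ is a set of measurable functions $\cX\to[0,1]$, not all constant. For a signed measure $\sigma$ and models $q,q'$, write
\[
\|\sigma\|_\cF=\sup_{\phi\in\cF}\Big|\int\phi\,d\sigma\Big|,\qquad d_\cF(q,q')=\|q-q'\|_\cF .
\]
To avoid measurability issues, we assume that a countable subclass of $\cF$ defines the same IPM. We write $\hq$ for the empirical distribution of the sample. Throughout, $r$ and $s$ are conjugate exponents: $1/r+1/s=1$.

\begin{definition}[Sample Complexity and Evaluation Exponent]
Given candidates $q_1,q_2$ and a ground truth $q^\star$, the answer $q_i$ is \emph{$(c,\eps)$-valid} if
\[
d_\cF(q_i,q^\star)\le c\cdot d_\cF(q_{3-i},q^\star)+\eps .
\]
Let $m_\cF(c,\eps)$ be the least $m$, or $\infty$ if there is none, such that some possibly randomized algorithm, given $q_1,q_2$ and $m$ IID samples from $q^\star$, returns a valid answer with probability at least $2/3$ for all $q_1,q_2,q^\star$. The \emph{evaluation exponent} is
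\[
e_\cF(c)=\limsup_{\eps\to0}\frac{\log m_\cF(c,\eps)}{\log(1/\eps)} .
\]
\end{definition}

For $c\ge1$ at most one answer is invalid, so a majority vote reduces the failure probability to $\delta$ at the cost of a factor $O(\log(1/\delta))$. The metric is \emph{estimable} if $d_\cF(q,q^\star)$ itself can be approximated to any accuracy and confidence, with a sample size independent of $q$ and $q^\star$.

\begin{definition}[Fat-Shattering Exponent]
Points $x_1,\dots,x_d$ are \emph{$\gamma$-shattered} if there are levels $a_1,\dots,a_d$ such that each $y\in\{\pm1\}^d$ has a test $\phi\in\cF$ with $y_i(\phi(x_i)-a_i)\ge\gamma$ for all $i$. Let $\fat_\gamma(\cF)$ be the supremum of such $d$, and put
\[
b(\cF)=\max\Big\{2,\ \limsup_{\gamma\to0}\frac{\log\fat_\gamma(\cF)}{\log(1/\gamma)}\Big\}\in[2,\infty].
\]
\end{definition}

The last definition measures how much farther a centered random variable can be from $-1$ than from $+1$.

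\begin{definition}[Critical Factor]
For $1\le s\le\infty$, let
\[
\kappa(s)=\sup\Big\{\frac{\|\xi+1\|_{L^s}}{\|\xi-1\|_{L^s}}:\ \xi\text{ a finitely valued real random variable with }\E\xi=0\Big\}.
\]
\end{definition}

Substituting $f=\xi-1$ shows that $\kappa(s)$ is the norm of $f\mapsto f-2\E f$ on $L^s[0,1]$.

\begin{lemma}\label{lem:kappa}
Conjugate exponents satisfy $\kappa(r)=\kappa(s)$. On $[2,\infty]$ the function $\kappa$ is continuous and strictly increasing, and
\[
\kappa(2)=1,\qquad\kappa(4)=\sqrt{1+\sqrt2}\approx1.554,\qquad\kappa(\infty)=3 .
\]
\end{lemma}

\section{Evaluation Exponents of IPMs}\label{sec:main}
The function $e_\cF$ is non-increasing, and standard arguments give $e_\cF(3)=2$. Our main result identifies one further constraint and shows that there are no others.

\begin{theorem}\label{thm:main}
The evaluation exponents of bounded IPMs are characterized as follows.
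\begin{itemize}
\item[(a)] For every test class $\cF$, with $b=b(\cF)$, we have $e_\cF(1)=b$, $e_\cF(3)=2$, and
\[
e_\cF(c)=b\qquad\text{for all }1\le c<\kappa(b).
\]
\item[(b)] Conversely, let $e:[1,3]\to[2,\infty]$ be non-increasing, with $e(3)=2$, and constant on $[1,\kappa(e(1)))$. Then $e=e_\cF$ for some estimable IPM $d_\cF$ on a countable domain.
\end{itemize}
\end{theorem}

The exponent $b$ is attained by the plug-in rule, which returns the candidate closer to $\hq$. Part (a) says that no algorithm improves on it below $\kappa(b)$. Part (b) shows that, for $2<b<\infty$, the exponent can fall to $2$ at $c=\kappa(b)$, remain $b$ until $c=3$, or decrease in any manner in between.

The endpoint $b=\infty$ strengthens the known dichotomy.

\begin{corollary}\label{cor:dichotomy}
For every test class $\cF$, exactly one of the following holds.
\begin{itemize}
\item $\fat_\gamma(\cF)$ is bounded by a polynomial in $1/\gamma$, and $d_\cF$ is estimable from $\mathrm{poly}(1/\eps)$ samples.
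\item Factor $3$ is attainable with $O(\eps^{-2})$ samples, and no factor $c<3$ is attainable with $\mathrm{poly}(1/\eps)$ samples.
\end{itemize}
Moreover, for each $c<3$ there is $C'$, depending only on $c$, such that $\fat_\gamma(\cF)=\infty$ implies $m_\cF(c,\gamma^{C'})=\infty$.
\end{corollary}

The last sentence recovers the lower bound of \citet{ammsw}. With $\gamma=1/2$, it recovers the binary case of \citet{amms}.

\subsection{A Finite-Sample Lower Bound}
All of our lower bounds beyond the parametric rate come from one statement. Let $(X,X')$ be a finitely supported random pair of points with the same law as $(X',X)$. Let $Y_1,Y_2,\dots$ be IID copies of $\delta_X-\delta_{X'}$, and set
\[
\varphi(t)=\E\|Y_1+\dots+Y_t\|_\cF .
\]
When $X$ and $X'$ are independent, $\varphi(n)/n$ is the expected distance between two independent empirical distributions of size $n$.

\begin{theorem}\label{thm:finite}
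For $2<s\le\infty$ and $1\le c<\kappa(s)$ there is $C=C(s,c)\ge1$ with the following property. Let $n\ge1$ and $L\ge3$ be integers, let $K\ge2$, and put $Q=(KL)^C$. Suppose that a test class $\cF$ and a pair $(X,X')$ satisfy $\varphi(n)\ge Q\sqrt n$ and
\begin{equation}\label{eq:growth}
\varphi(t)\le K\,(t/n)^{1/r}\varphi(n)\qquad\text{for all }1\le t\le n^2 .
\end{equation}
Then
\[
m_\cF\Big(c,\frac{\varphi(n)}{Qn}\Big)>n^{L/(L+1)} .
\]
\end{theorem}

The choice $L=\lceil\log n\rceil$, with the natural logarithm, makes the right-hand side at least $n/3$.

\paragraph{Proof Sketch}
Choose a centered vector $u$ with $\|u+\one\|_r>c\|u-\one\|_r$. We want a similar inequality for $N(a)=\E\|\sum a_iY_i\|_\cF$. Condition~\eqref{eq:growth} is too coarse to give it directly, since $K$ may far exceed $3$. We pass to $j$-th tensor powers, where the ratio grows exponentially in $j$ and absorbs $K$. Exchanging the tensor factors one at a time then gives weights $w$ with $N(w\otimes(u+\one))>cN(w\otimes(u-\one))$.

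The candidates are perturbations of a base distribution in the directions $\pm w\otimes\one$. The ground truth is a perturbation in the direction $\pm w\otimes u$, with each copy of $u$ randomly permuted. Its sign determines the valid answer. We hide that sign by rescaling a few blocks so that all odd moments of order at most $L$ vanish.

\paragraph{Proof Construction for Theorem~\ref{thm:main}(b)}
Take $s>b>2$ and the $\ell_r$ distance on $2n$ points, scaled by $n^{1/s-1/b}$. At accuracy about $n^{-1/b}$, this metric costs about $n$ samples when $c<\kappa(s)$, and only $O(\eps^{-2})$ when $c\ge\kappa(s)$. We combine countably many such blocks at widely separated scales, so that at each accuracy only one of them affects the exponent.

\section{Metrics with a Sharp Threshold}\label{sec:examples}
For two familiar families, we determine the sample complexity at every factor up to logarithms.

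\begin{definition}[$\ell_r$ and Sobolev IPMs]
For $2<s<\infty$, the tests $\{(1+g)/2:\|g\|_{\ell_s}\le1\}$ on $\NN$ define the \emph{$\ell_r$ distance} $\frac12\|q-q'\|_r$. For $3\le D<s\le\infty$, the \emph{Sobolev IPM} on $[0,1]^D$ has as tests the continuous functions $\frac12+a_0g$ with $g\in W^{1,s}$, $g(0)=0$ and $\|\nabla g\|_{L^s}\le1$. Here $a_0=a_0(D,s)>0$ is chosen, by Morrey's inequality, to keep the tests in $[0,1]$.
\end{definition}

For $s=\infty$, the Sobolev IPM is a multiple of the Wasserstein-1 distance.

\begin{theorem}\label{thm:examples}
Let $d_\cF$ be the $\ell_r$ distance and $b=s$, or the Sobolev IPM and $b=D$. For fixed $c$, as $\eps\to0$:
\begin{itemize}
\item If $1\le c<\kappa(s)$, then $\eps^{-b}/\log^{O(1)}(1/\eps)\le m_\cF(c,\eps)\le O(\eps^{-b})$.
\item If $c\ge\kappa(s)$, then $m_\cF(c,\eps)=\Theta(\eps^{-2})$.
\end{itemize}
\end{theorem}

\paragraph{Discussion}
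For Sobolev IPMs, the dimension sets the cost below the threshold, while the integrability of the gradient sets the location of the threshold. With $D=3$ and $s=4$, the exponent falls from $3$ to $2$ exactly at $c=\sqrt{1+\sqrt2}$. With Lipschitz tests on the same domain, it remains $3$ for every $c<3$. Thus two metrics with the same fat-shattering exponent can respond very differently to a relaxed factor.

\section{Open Questions}
\paragraph{The Profile of a Given Class}
Theorem~\ref{thm:main} lists all possible functions $e_\cF$, and shows that $b(\cF)$ does not determine their values beyond $\kappa(b(\cF))$. Is there a natural parameter of $\cF$ that does?

\paragraph{Lower-Order Factors}
Our general result concerns upper exponents and does not resolve factors of the form $\eps^{-o(1)}$. Even in Theorem~\ref{thm:examples}, we leave open the correct power of the logarithm, and the behavior when $c$ approaches $\kappa(s)$ as $\eps\to0$.

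\appendix

\section{Proofs From Section~\ref{sec:setup}}
\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The adjoint of $I-2\E$ is given by the same formula, so $\kappa(r)=\kappa(s)$. The operator is an isometry of $L^2$ and has norm at most $3$ on every $L^s$. Let $\xi$ equal $2$ with probability $t$ and $-2t/(1-t)$ otherwise. Sending $t\to0$ gives $\kappa(\infty)=3$.

For $2<s<\infty$, take a centered $\xi$ with $\E\xi^3>0$. As $t\to0$,
\[
\E|1+t\xi|^s-\E|1-t\xi|^s=\tfrac13s(s-1)(s-2)t^3\,\E\xi^3+O(t^5),
\]
so $\kappa(s)>1$. The function $\theta\mapsto\log\kappa(1/\theta)$ is convex on $[0,1]$ by the Riesz--Thorin theorem (the real and complex norms of a real operator on $L^s$ agree). As a supremum of continuous functions it is lower semicontinuous, and these two properties make it continuous. It vanishes at $1/2$ and is positive on $[0,1/2)$, so by convexity it is strictly decreasing on $[0,1/2]$.

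Finally, write $M_j=\E\xi^j$ for a centered $\xi\ne0$, so that $\E(\xi\pm1)^4=M_4+6M_2+1\pm4M_3$. By Cauchy--Schwarz, $M_3^2\le M_2(M_4-M_2^2)$. Hence
\[
M_4+6M_2+1\ge M_3^2/M_2+8M_2\ge4\sqrt2\,|M_3| .
\]
Equality holds for the two-valued $\xi$ with $M_2=1$ and $M_3=2\sqrt2$. Thus $\kappa(4)^4=(\sqrt2+1)/(\sqrt2-1)=(1+\sqrt2)^2$.
\end{proof}

\section{Proofs From Section~\ref{sec:main}}
We first prove the finite-sample bound. The following lemma supplies the multiplier that removes odd moments.

\begin{lemma}\label{lem:moments}
For every integer $L\ge3$ and every $B\ge1$, there is a random variable $T\in[-B,B]$ with $\Pr[T\ne1]\le L^6/B^3$ and $\E T^d=0$ for all odd $d$ with $3\le d\le L$.
\end{lemma}
\begin{proof}
Let $P$ lie in the span of the monomials $x^d$ with $d$ odd and $3\le d\le L$. Markov's polynomial inequality states that differentiating a polynomial of degree at most $L$ multiplies its sup norm on $[-B,B]$ by at most $L^2/B$. Since $P(0)=P'(0)=P''(0)=0$, Taylor's theorem gives
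\[
|P(1)|\le\max_{[0,1]}|P'''|\le\frac{L^6}{B^3}\max_{[-B,B]}|P| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ on $[-B,B]$, of total variation at most $L^6/B^3$, with $\int P\,d\mu=-P(1)$ for all such $P$. Let $\mu'$ be the sum of $\mu^+$ and the reflection of $\mu^-$ about $0$. This positive measure has the same integrals as $\mu$ against odd functions. Let the law of $T$ be $\delta_1+\mu'$, normalized.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $\rho=\varphi(n)$, and let $\one_t$ be the all-ones vector of length $t$. For a finite real vector $a$, put
\[
S(a)=\Big\|\sum_ia_iY_i\Big\|_\cF,\qquad N(a)=\E S(a).
\]
The $Y_i$ are IID and symmetric, so the seminorm $N$ is unchanged by permutations, sign changes and appended zeros. By convexity it is non-decreasing in each $|a_i|$. Also $N(\one_t)=\varphi(t)$. Since $\|Y_i\|_\cF\le1$, we have $Q\sqrt n\le\rho\le n$, and so $n\ge K^{2C}$.

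Because $c<\kappa(r)$, there are $k$ and $u\in\R^k$ with $\sum_iu_i=0$ such that
\[
\alpha=u+\one_k,\quad\beta=u-\one_k\quad\text{satisfy}\quad c_2:=\|\alpha\|_r/\|\beta\|_r>c .
\]
To obtain $u$, approximate the probabilities of a nearly extremal $\xi$ by rationals and recenter. Put
\[
c_1=(c+c_2)/2,\qquad\tau=1-c/c_1>0,\qquad\Lambda=1+\|u\|_\infty .
\]
These quantities depend only on $s$ and $c$. So do the constants $C_1,C_2,C$ below, which are chosen in that order.

\medskip\noindent\textbf{Step 1: Finding the weights.}
We claim that there are $\ell\ge n$, with $k\ell\le K^{C_1}n\le n^2$, and $w\in[-1,1]^\ell$ such that $A=N(w\otimes\alpha)$ and $A'=N(w\otimes\beta)$ satisfy
\begin{equation}\label{eq:weights}
A\ge c_1A',\qquad A\ge K^{-C_1}\rho .
\end{equation}

Let $j$ be the least positive integer with $(c_2/c_1)^j\ge2K(j+1)^{2k}$. Then $j=O(\log K)$, so $k^j\le n$ if $C$ is large. The entries of the $j$-th tensor power of a vector in $\R^k$ take at most $V=(j+1)^k$ values. Hence some absolute value $h$ occurs among the entries of $\alpha^{\otimes j}$ with a multiplicity $t\le k^j$ for which $th^r\ge\|\alpha\|_r^{jr}/V$. Let $M=\lceil n/t\rceil\le\min\{n,2n/t\}$, and define
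\[
H_i=N\big(\alpha^{\otimes i}\otimes\beta^{\otimes(j-i)}\otimes\one_M\big),\qquad0\le i\le j .
\]
The vector defining $H_j$ has $tM\ge n$ entries of absolute value $h$, so
\[
H_j\ge h\rho\ge\rho\,\|\alpha\|_r^j\,t^{-1/r}/V .
\]
Now group the entries of $\beta^{\otimes j}$ by absolute value $h'$, with multiplicities $t'$. Each group has $t'M\le n^2$ and $h'(t')^{1/r}\le\|\beta\|_r^j$. The triangle inequality and \eqref{eq:growth} give
\[
H_0\le\sum h'\varphi(t'M)\le K\rho\,(M/n)^{1/r}\sum h'(t')^{1/r}\le2KV\rho\,\|\beta\|_r^j\,t^{-1/r}.
\]
By the choice of $j$, we get $H_j\ge c_1^jH_0$. Therefore $H_i\ge c_1H_{i-1}$ for some $i\ge1$. Take the largest such $i$. Using $\|\alpha\|_r\ge1$, we have
\[
H_i\ge c_1^{-j}H_j\ge\rho/(Vk^jc_1^j).
\]
Let $w$ be $\Lambda^{-j}\alpha^{\otimes(i-1)}\otimes\beta^{\otimes(j-i)}\otimes\one_M$, padded with zeros to length $\ell=k^jn$. Then $A=\Lambda^{-j}H_i$ and $A'=\Lambda^{-j}H_{i-1}$. Since $j=O(\log K)$, the claim follows for a suitable $C_1$ and all large $C$.

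\medskip\noindent\textbf{Step 2: Randomizing the perturbation.}
Let $B=(KL)^{C_2}$ with $C_2\ge2$, so that $\zeta=L^6/B^3\le1$. Let $U_1,\dots,U_\ell$ be uniformly random permutations of $u$, and let $T_1,\dots,T_\ell$ be copies of the variable in Lemma~\ref{lem:moments}. Take them all independent of one another and of the $Y_i$. Define three vectors in $\R^{k\ell}$, each consisting of $\ell$ blocks of length $k$:
\[
v=(w_i\one_k)_{i\le\ell},\qquad Z^0=(w_iU_i)_{i\le\ell},\qquad Z=(w_iT_iU_i)_{i\le\ell}.
\]
For every outcome, $N(Z^0+v)=A$ and $N(Z^0-v)=A'$.

Let $J$ count the indices with $T_i\ne1$, so $\E J\le\zeta\ell$. The vector $Z-Z^0$ has at most $kJ\le n^2$ nonzero entries, each of size at most $2B\Lambda$. By \eqref{eq:growth}, Jensen's inequality and $\zeta^{1/r}\le\zeta^{1/2}$,
\[
\E S(Z-Z^0)\le2B\Lambda K\rho\,(\zeta k\ell/n)^{1/r}\le2\Lambda K^{1+C_1}L^3B^{-1/2}\rho\le\frac{\tau A}{200}.
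\]
The last inequality follows from \eqref{eq:weights} once $C_2$ is large.

\medskip\noindent\textbf{Step 3: Fixing the support.}
Changing $Y_i$ changes $S(a)$ by at most $2|a_i|$. The Efron--Stein inequality therefore gives $\E|S(a)-N(a)|\le\|a\|_2$ for each fixed $a$. For large $C$,
\[
\|Z^0\pm v\|_2\le\Lambda\sqrt{k\ell}\le\Lambda K^{C_1/2}\rho/Q\le\frac{\tau A}{200}.
\]
Combining this with Step 2 and $c<3$ yields
\[
\E\big[\,|S(Z+v)-A|+c\,|S(Z-v)-A'|\,\big]\le\frac{\tau A}{25}.
\]
Fix values $Y_i=\delta_{x_i}-\delta_{x_i'}$, $i\le k\ell$, for which the conditional expectation obeys the same bound. From now on $S$ refers to these values. By \eqref{eq:weights}, $A-cA'\ge\tau A$. Markov's inequality shows that, with probability at least $0.9$ over $Z$,
\begin{equation}\label{eq:gap}
S(Z+v)>c\,S(Z-v)+\tau A/2 .
\end{equation}

\medskip\noindent\textbf{Step 4: Two indistinguishable mixtures.}
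Let $\theta=1/(B\Lambda)$. For $a\in\R^{k\ell}$ with $\|a\|_\infty\le B\Lambda$, define the model
\[
P_a=\frac1{k\ell}\sum_{i=1}^{k\ell}\Big(\frac{1+\theta a_i}2\,\delta_{x_i}+\frac{1-\theta a_i}2\,\delta_{x_i'}\Big).
\]
Then $d_\cF(P_a,P_{a'})=\theta S(a-a')/(2k\ell)$. Take $q_1=P_v$, $q_2=P_{-v}$ and $\eps=\rho/(Qn)$. For large $C$, Step 1 gives $\eps\le\theta\tau A/(4k\ell)$. On the event \eqref{eq:gap}, the only $(c,\eps)$-valid answer is thus $q_1$ when $q^\star=P_Z$, and $q_2$ when $q^\star=P_{-Z}$.

Suppose an algorithm succeeds with $m\le n^{L/(L+1)}$ samples. It returns $q_1$ with probability at least $0.9\cdot\frac23=0.6$ under the mixture $\E P_Z^{\otimes m}$, and at most $0.4$ under $\E P_{-Z}^{\otimes m}$. We obtain a contradiction by showing that these mixtures are within $1/24$ in total variation.

A draw from $P_a$ is a function of a uniform index $I\le k\ell$ and a sign $\omega$ with conditional probabilities $(1+\theta\omega a_I)/2$. It suffices to compare the laws of the $m$ pairs $(I,\omega)$. The indices have the same law under both mixtures. Condition on them, and suppose no block is selected more than $L$ times.

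By independence of the blocks, the probability of a given sign sequence is a product over $i\le\ell$. The $i$-th factor is the expectation of a polynomial of degree at most $L$, evaluated at $w_iT_iU_i$ in the first mixture and at $-w_iT_iU_i$ in the second. Monomials of degree one have mean zero because $\E U_i=0$. Monomials of odd degree $d\ge3$ have mean zero because $\E T_i^d=0$. The remaining monomials are even, so the two conditional laws coincide.

Finally, since $\ell\ge n$, the probability that some block is selected more than $L$ times is at most
\[
\ell\binom m{L+1}\ell^{-(L+1)}\le\frac{m^{L+1}}{(L+1)!\,n^L}\le\frac1{24}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:dichotomy}]
We recall the standard bounds first.

\medskip\noindent\textbf{The parametric rate.}
Some test separates two points. Models on these points with masses $\frac12\pm\Theta(\eps)$ reduce evaluation to finding the sign of the bias of a coin. Hence $m_\cF(c,\eps)=\Omega(\eps^{-2})$ for every $c$.

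For $c=3$, choose a test whose means under $q_1$ and $q_2$ differ by at least $d_\cF(q_1,q_2)-\eps/2$. Estimate its mean under $q^\star$ to within $\eps/4$ from $O(\eps^{-2})$ samples, and return the candidate whose mean is nearer. If this is $q_1$, then $d_\cF(q_1,q_2)\le2d_\cF(q_2,q^\star)+\eps$, and the answer is $(3,\eps)$-valid by the triangle inequality. The other case is symmetric. Thus $e_\cF(3)=2$.

\medskip\noindent\textbf{The plug-in rule.}
Let $\cE(m)=\sup_{q^\star}\E\,d_\cF(\hq,q^\star)$ for samples of size $m$. Let $H(t)$ be the supremum, over finitely supported probability measures $\mu$, of the logarithm of the $L^2(\mu)$ covering number of $\cF$ at radius $t$. Symmetrization and Dudley's entropy bound give
\begin{equation}\label{eq:dudley}
\cE(m)=O\Big(a+m^{-1/2}\int_a^1\sqrt{1+H(t)}\,dt\Big)\qquad\text{for }0<a\le1 .
\end{equation}
\citet[Theorem 1]{mv} prove that $H(t)\le C_0\,\fat_{t/C_0}(\cF)\log(2/t)$ for $0<t<1$, with $C_0$ an absolute constant. For any finite $b'>b$, it follows that $H(t)=O(t^{-b'})$. Taking $a=m^{-1/b'}$ gives
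\begin{equation}\label{eq:plugin}
\cE(m)=O(m^{-1/b'}).
\end{equation}
So $d_\cF(q,\hq)$ estimates $d_\cF(q,q^\star)$, simultaneously for all $q$, from $O(\eps^{-b'})$ samples. Hence $2\le e_\cF(c)\le b$ for all $c\ge1$. This settles the case $b=2$.

\medskip\noindent\textbf{From shattering to random sums.}
Suppose $\fat_\gamma(\cF)\ge2n$, and let $X,X'$ be independent and uniform on a $\gamma$-shattered set of size $2n$. For a signed measure $\sigma$ on this set, take one test following the signs of $\sigma$ and one following the opposite signs. Their integrals differ by at least $2\gamma\|\sigma\|_1$, so $\|\sigma\|_\cF\ge\gamma\|\sigma\|_1$. Apply this to $\sigma=Y_1+\dots+Y_n$. Each of the $2n$ draws differs from all $n$ draws of the opposite sign with probability at least $1/2$, so $\E\|\sigma\|_1\ge n$. Together with the triangle inequality, this gives
\begin{equation}\label{eq:shatter}
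\varphi(n)\ge\gamma n,\qquad\varphi(t)\le\min\{t,\,2t\,\cE(t)\}\quad\text{for all }t .
\end{equation}

\medskip\noindent\textbf{The case $2<b<\infty$.}
Take $s=b$ and $c<\kappa(b)$. Choose a sequence $\gamma\to0$ along which $\fat_\gamma(\cF)=\gamma^{-b+o(1)}$, and let $n=\lfloor\fat_\gamma(\cF)/2\rfloor$. By \eqref{eq:plugin} and \eqref{eq:shatter},
\[
\varphi(n)\ge n^{1/r-o(1)},\qquad\varphi(t)\le t^{1/r}n^{o(1)}\quad\text{uniformly for }t\le n^2 .
\]
So \eqref{eq:growth} holds with $K=n^{o(1)}$. With $L=\lceil\log n\rceil$ we have $Q=n^{o(1)}$, and eventually $\varphi(n)\ge Q\sqrt n$ because $r<2$. Theorem~\ref{thm:finite} gives $m_\cF(c,\gamma/Q)\ge n/3$, where $\gamma/Q=n^{-1/b+o(1)}$. Therefore $e_\cF(c)\ge b$.

\medskip\noindent\textbf{The case $b=\infty$.}
Take $s=\infty$, $r=1$ and $c<3$, and put $C'=3C(\infty,c)+1$. Suppose $\fat_\gamma(\cF)\ge2n$, which forces $\gamma\le1/2$. By \eqref{eq:shatter}, condition \eqref{eq:growth} holds with $K=1/\gamma$. With $L=3$ we have $\gamma/Q\ge\gamma^{C'}$. Theorem~\ref{thm:finite} then shows that
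\[
\fat_\gamma(\cF)\ge2n\ \text{ and }\ n\ge\gamma^{-2C'}\quad\Longrightarrow\quad m_\cF(c,\gamma^{C'})>n^{3/4}.
\]
For every $a\ge2C'$, there are arbitrarily small $\gamma$ for which we may take $n\ge\gamma^{-a}$. Hence $e_\cF(c)\ge3a/(4C')$ for all such $a$, that is, $e_\cF(c)=\infty$. If $\fat_\gamma(\cF)=\infty$, we may instead fix $\gamma$ and send $n\to\infty$, obtaining $m_\cF(c,\gamma^{C'})=\infty$.

This proves part (a). The two alternatives in the corollary are $b<\infty$ and $b=\infty$.
\end{proof}

The converse uses two further lemmas, which we also need in Appendix~\ref{app:examples}.

\begin{lemma}\label{lem:linear}
Let $1<r<2$ and $\kappa=\kappa(s)$. There is $\lambda>0$ such that, for all $z,v$ in any $L^r$ space,
\[
\|z\pm v\|_r^r-\kappa^r\|z\mp v\|_r^r\le\pm\lambda\|v\|_r^{r-1}\langle g_v,z\rangle .
\]
Here $g_0=0$, and for $v\ne0$, $g_v=\sgn(v)|v|^{r-1}/\|v\|_r^{r-1}$ is the unique unit vector of $L^s$ with $\langle g_v,v\rangle=\|v\|_r$.
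\end{lemma}
\begin{proof}
Let $f(x)=|x+1|^r-\kappa^r|x-1|^r$. Since $\kappa=\kappa(r)$, we have $\E f(\xi)\le0$ for each centered, finitely valued $\xi$. Applying this to $\xi=0$ and to variables with two values $x<0<x'$ gives $f(0)\le0$ and $f(x')/x'\le f(x)/x$. So $\lambda=\sup_{x'>0}f(x')/x'$ is finite, $\lambda\ge f(1)>0$, and $f(x)\le\lambda x$ for all real $x$. By homogeneity,
\[
|z+v|^r-\kappa^r|z-v|^r\le\lambda\,\sgn(v)|v|^{r-1}z
\]
for real $z$ and $v\ne0$. This also holds for $v=0$, since $\kappa\ge1$. Integration gives the upper signs, and replacing $z$ by $-z$ gives the lower signs.
\end{proof}

\begin{lemma}\label{lem:lr}
Let $1\le r<2$.
\begin{itemize}
\item[(i)] Suppose $\Delta>0$, $K_0\ge1$ and pairs of points $(x_i,x_i')_{i\le n}$ satisfy
\[
\frac{\Delta}{K_0}\|a\|_r\le\Big\|\sum_ia_i(\delta_{x_i}-\delta_{x_i'})\Big\|_\cF\le\Delta\|a\|_r\qquad\text{for all }a\in\R^n .
\]
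Let $(X,X')$ be a uniformly chosen pair, in uniformly random order. Then $\varphi(n)\ge\Delta n^{1/r}/(3K_0)$, and \eqref{eq:growth} holds with $K=3K_0$.
\item[(ii)] For $m$ samples from a distribution $q^\star$ on $\NN$, and any $I\subseteq\NN$,
\[
\E\|(\hq-q^\star)|_I\|_r\le\min\{2m^{-1/s},\ |I|^{1/2-1/s}m^{-1/2}\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The coefficient vector $a^{(t)}$ of $Y_1+\dots+Y_t$ is a sum of $t$ independent, uniformly random signed coordinate vectors. Its entries are integers, so $\E\|a^{(t)}\|_r^r\le\E\|a^{(t)}\|_2^2=t$. Hence $\varphi(t)\le\Delta t^{1/r}$. Counting the coordinates selected exactly once gives $\E\|a^{(n)}\|_1\ge n(1-1/n)^{n-1}\ge n/3$. By H\"older's inequality, $\E\|a^{(n)}\|_r\ge n^{1/r}/3$, and both claims follow.

(ii) Let $\hq'$ be an independent copy of $\hq$. The vector $m(\hq-\hq')$ has integer entries and expected squared Euclidean norm at most $2m$. By Jensen's inequality, $\E\|\hq-q^\star\|_r\le\E\|\hq-\hq'\|_r\le(2m)^{1/r}/m\le2m^{-1/s}$. The second bound follows from H\"older's inequality and $\E\|\hq-q^\star\|_2\le m^{-1/2}$.
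\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $e(1)=2$, a single nonconstant test suffices. Assume $e(1)>2$.

\medskip\noindent\textbf{Choosing the parameters.}
Let $\cC=\{t_1,t_2,\dots\}$ be a countable dense subset of $[1,3)$ containing $1$ and every discontinuity of $e$ in $[1,3)$. It suffices to arrange that $e_\cF=e$ on $\cC$. Indeed, monotonicity then gives equality at the continuity points of $e$ in $(1,3)$, and both functions equal $2$ at $c=3$.

Let $(c_k,b_k)_{k\ge1}$ list all pairs with $c_k\in\cC$, $b_k$ rational and $2<b_k<e(c_k)$, each infinitely often. Put $c_k'=\max\{c_k,\kappa(b_k)\}<3$. Since $\kappa(b_k)<\kappa(e(1))$, the hypothesis on $e$ gives $e(\kappa(b_k))=e(1)>b_k$. Therefore $b_k<e(c_k')$.

By Lemma~\ref{lem:kappa}, we can choose a finite $s_k>b_k$ such that $\kappa(s_k)>c_k'$ and the open interval $(c_k',\kappa(s_k))$ contains none of $t_1,\dots,t_k$. Let $r_k$ be its conjugate. For each fixed $c\in\cC$ and all large $k$,
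\begin{equation}\label{eq:select}
c<\kappa(s_k)\quad\Longrightarrow\quad c\le c_k'\quad\Longrightarrow\quad b_k<e(c).
\end{equation}
Next choose integers $n_1<n_2<\cdots$, with $n_1\ge9$, and write
\[
\Delta_k=n_k^{1/s_k-1/b_k},\qquad Q_k=(6\lceil\log n_k\rceil)^{C(s_k,c_k)},\qquad\Delta_0=1 .
\]
Taking each $n_k$ large enough ensures that
\begin{equation}\label{eq:sparse}
\Delta_k\le\frac{\Delta_{k-1}}2,\qquad\sum_{i<k}2n_i\le\log\frac1{\Delta_k},\qquad6Q_k\le\min\{n_k^{1/k},\,n_k^{1/2-1/b_k}\}.
\end{equation}

\medskip\noindent\textbf{The metric.}
Partition $\NN$ into blocks $I_k$ of size $2n_k$. For $x\in\ell_1$, set $\|x\|_{(0)}=0$ and
\[
\|x\|_{(k)}=\Big(\|x\|_{(k-1)}^{r_k}+\Delta_k^{r_k}\big\|x|_{I_k}\big\|_{r_k}^{r_k}\Big)^{1/r_k}.
\]
These seminorms increase to a norm $\|x\|\le\|x\|_1$, and
\begin{equation}\label{eq:tail}
\|x\|_{(k)}\le\|x\|\le\|x\|_{(k)}+\Delta_{k+1}\|x\|_1 .
\end{equation}
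By separability and the Hahn--Banach theorem, $\|x\|=\sup_{g\in G}|\langle g,x\rangle|$ for a countable set $G\subseteq[-1,1]^\NN$. Let $\cF=\{(1+g)/2:g\in G\}$, so that $d_\cF(q,q')=\frac12\|q-q'\|$. Each $\|\cdot\|_{(k)}$ depends on finitely many coordinates, so \eqref{eq:tail} shows that $d_\cF$ is estimable.

\medskip\noindent\textbf{Lower bound.}
On vectors supported in $I_k$, the norm equals $\Delta_k\|\cdot\|_{r_k}$. Split $I_k$ into $n_k$ pairs and apply Lemma~\ref{lem:lr}(i) with $\Delta=\Delta_k$ and $K_0=2$. It gives $K=6$ and $\varphi(n_k)\ge n_k^{1-1/b_k}/6\ge Q_k\sqrt{n_k}$. By Theorem~\ref{thm:finite} and \eqref{eq:sparse},
\[
m_\cF\big(c_k,\,n_k^{-1/b_k-1/k}\big)\ge n_k/3 .
\]
Each pair $(c_k,b_k)$ recurs infinitely often, so $e_\cF(c_k)\ge b_k$. Since also $e_\cF\ge2$, we obtain $e_\cF\ge e$ on $\cC$.

\medskip\noindent\textbf{Upper bound.}
Fix $c\in\cC$ with $e(c)<\infty$. For small $\eps$, let $k$ satisfy $\Delta_{k+1}\le\eps<\Delta_k$. Then $k$ is large enough for \eqref{eq:select}. Take $m=\lceil\eps^{-e(c)}\log(1/\eps)\rceil$ samples. We give a rule that is $(c,O(\eps))$-valid with probability at least $2/3$, with an absolute implied constant. This proves $e_\cF(c)\le e(c)$.

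By \eqref{eq:tail}, we may work with $\|\cdot\|_{(k)}$. By \eqref{eq:sparse}, the first $k-1$ blocks contain at most $\log(1/\eps)$ points. Lemma~\ref{lem:lr}(ii) with $r=1$ therefore gives
\[
\E\|\hq-q^\star\|_{(k-1)}\le\sqrt{\log(1/\eps)/m}\le\eps .
\]

Suppose first that $c<\kappa(s_k)$, so that $b_k<e(c)$. Use the first bound of Lemma~\ref{lem:lr}(ii) if $m\le n_k$, and the second otherwise. In both cases
\[
\Delta_k\,\E\|(\hq-q^\star)|_{I_k}\|_{r_k}\le2m^{-1/b_k}\le2\eps .
\]
Thus $\E\|\hq-q^\star\|_{(k)}\le3\eps$, and the plug-in rule suffices by Markov's inequality.

Suppose next that $c\ge\kappa:=\kappa(s_k)$. Write $r=r_k$, $v=\frac12(q_1-q_2)|_{I_k}$ and $z(x)=(x-\frac12(q_1+q_2))|_{I_k}$. With $\lambda$ and $g_v$ from Lemma~\ref{lem:linear}, define
\[
\Psi(x)=\|x-q_2\|_{(k-1)}^r-\|x-q_1\|_{(k-1)}^r+\lambda\Delta_k^r\|v\|_r^{r-1}\langle g_v,z(x)\rangle .
\]
That lemma and $\kappa\ge1$ imply, for every $x\in\ell_1$,
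\[
\|x-q_2\|_{(k)}^r-\kappa^r\|x-q_1\|_{(k)}^r\le\Psi(x),\qquad
\|x-q_1\|_{(k)}^r-\kappa^r\|x-q_2\|_{(k)}^r\le-\Psi(x).
\]
Return $q_2$ if $\Psi(\hq)\le0$, and $q_1$ otherwise.

For the analysis, let $x$ equal $\hq$ outside $I_k$ and $q^\star+\langle g_v,\hq-q^\star\rangle\,v/\|v\|_r$ on $I_k$, omitting the correction if $v=0$. The vector $x$ need not be a distribution. We have $\Psi(x)=\Psi(\hq)$, so the returned model $q_i$ satisfies $\|x-q_i\|_{(k)}\le\kappa\|x-q_{3-i}\|_{(k)}$. Consequently,
\[
\|q^\star-q_i\|_{(k)}\le c\,\|q^\star-q_{3-i}\|_{(k)}+4\|x-q^\star\|_{(k)} .
\]
Since $|g_v|\le1$, we have $\E\|x-q^\star\|_{(k)}\le\eps+m^{-1/2}\le2\eps$. Markov's inequality finishes the proof.
\end{proof}

\section{Proofs From Section~\ref{sec:examples}}\label{app:examples}
\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Implied constants may depend on $s$, $D$ and $c$.

\medskip\noindent\textbf{The upper bound below the threshold.}
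We show that $\cE(m)=O(m^{-1/b})$, so that the plug-in rule applies. For the $\ell_r$ distance, this is Lemma~\ref{lem:lr}(ii). For $s>D$, bounded subsets of $W^{1,s}([0,1]^D)$ have sup-norm metric entropy $O(t^{-D})$ at radius $t$ \citep{bs}. Since $D>2$, the bound for the Sobolev IPM follows from \eqref{eq:dudley}.

\medskip\noindent\textbf{The lower bound below the threshold.}
For the $\ell_r$ distance, any $n$ disjoint pairs of points satisfy Lemma~\ref{lem:lr}(i) with $\Delta=1$ and $K_0=2$.

For the Sobolev IPM, divide the domain into $n=h^{-D}$ cubes $\Omega_i$ of side $h$. Let $x_i$ be the center of $\Omega_i$, and let $x_i'$ lie at distance $h/3$ from it. Morrey's inequality, rescaled to $\Omega_i$, gives
\[
|g(x_i)-g(x_i')|\le O(h^{1-D/s})\,\|\nabla g\|_{L^s(\Omega_i)} .
\]
By H\"older's inequality, $\|\sum_ia_i(\delta_{x_i}-\delta_{x_i'})\|_\cF\le O(h^{1-D/s})\|a\|_r$. Conversely, for $y\in\R^n$ the function $g(x)=\sum_iy_i(h/3-|x-x_i|)_+$ satisfies
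\[
g(0)=0,\qquad\|\nabla g\|_{L^s}\le h^{D/s}\|y\|_s,\qquad g(x_i)-g(x_i')=y_ih/3 .
\]
Optimizing over $y$ gives a matching lower bound. So Lemma~\ref{lem:lr}(i) applies with $\Delta=\Theta(h^{1-D/s})$ and $K_0=O(1)$.

In both cases $K=O(1)$ and $\varphi(n)=\Omega(n^{1-1/b})$, with $b>2$. For large $n$, Theorem~\ref{thm:finite} with $L=\lceil\log n\rceil$ gives
\[
m_\cF\big(c,\,n^{-1/b}/\log^{O(1)}n\big)\ge n/3 .
\]
Consecutive admissible values of $n$ have bounded ratio, so the stated bound holds for all small $\eps$.

\medskip\noindent\textbf{At and above the threshold.}
The bound $\Omega(\eps^{-2})$ and the case $s=\infty$ were covered in the proof of Theorem~\ref{thm:main}(a). Let $s<\infty$.

Up to a constant factor, $d_\cF(q,q')=\|q-q'\|_{E^*}$, where $E$ is $\ell_s$ or the space of $W^{1,s}$ functions vanishing at $0$, normed by $\|\nabla g\|_{L^s}$. The unit ball of $E$ is uniformly bounded. Moreover, $E$ is isometric to a closed subspace of an $L^s$ space. In the Sobolev case, use $g\mapsto\langle\Gamma,\nabla g(x)\rangle/\|\Gamma_1\|_{L^s}$, where $x$ is uniform on the cube and $\Gamma$ is an independent standard Gaussian vector. We identify $E$ with this subspace.

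If $d_\cF(q_1,q_2)=0$, both answers are valid. Otherwise, by reflexivity there is a unit vector $g\in E$ with $\int g\,d(q_1-q_2)=\|q_1-q_2\|_{E^*}$. Return $q_1$ if $\int g\,d(\hq-\frac12(q_1+q_2))\ge0$, and $q_2$ otherwise. The error $\eta=|\int g\,d(\hq-q^\star)|$ has expectation $O(m^{-1/2})$.

Suppose the answer is $q_1$; the other case is symmetric. By the Hahn--Banach theorem, the functionals $\frac12(q_1-q_2)$ and $q^\star-q_2$ on $E$ have norm-preserving extensions $v,y\in L^r$. Then $g=g_v$, and $z=y-v$ satisfies $\langle g,z\rangle\ge-\eta$. So $z'=z+\eta v/\|v\|_r$ has $\langle g,z'\rangle\ge0$, and Lemma~\ref{lem:linear} gives $\|z'-v\|_r\le\kappa(s)\|z'+v\|_r$. Since $z-v$ extends $q^\star-q_1$ and $z+v=y$,
\[
\|q^\star-q_1\|_{E^*}\le\|z-v\|_r\le\kappa(s)\|y\|_r+4\eta=\kappa(s)\|q^\star-q_2\|_{E^*}+4\eta .
\]
By Markov's inequality, $O(\eps^{-2})$ samples suffice.
\end{proof}

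\end{document}
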